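# The Critical Depth in the Central Limit Theorem for Interacting Markov Chain Monte Carlo Methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** The central limit theorems of Bercu, Del Moral and Doucet describe a fixed level $k$ of an interacting Markov chain Monte Carlo algorithm after $n\to\infty$ iterations. We let $k$ grow with $n$, for bounded test functions and uniformly ergodic, Lipschitz kernels. We treat stable Feynman-Kac models, including path space models, and smooth mappings with Lipschitz constant $\Lambda<e/2$. On the balls of a natural seminorm, the error of the Gaussian approximation of the characteristic functional is at most $C\,\mathbb P(\mathrm{Poisson}(\log n)\le 2k)^{1/2}$, with $C$ independent of $n$ and $k$. This order is attained. Hence the central limit theorem holds whenever $(\log n-2k)/\sqrt{\log n}\to\infty$. If the linearized semigroup has a slow mode, this condition is also necessary. In that case we find the variance in the critical window, and non-Gaussian limits when $k\sim z\log n$ with $z$ slightly above $1/2$. For $\Lambda\ge e/2$, we prove the central limit theorem up to depth $\varkappa\log n$ for every $\varkappa<1/(2\log 2\Lambda)$, and this constant is optimal.

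**Key words:** Central limit theorems, random fields, self-interacting Markov chains, Feynman-Kac semigroups, phase transitions.

**AMS Subject Classification:** 60F05, 60J22, 65C05.

## 1 Introduction

### 1.1 Interacting chains with a growing number of levels

Consider probability measures $\pi^{(l)}$ on measurable spaces $S^{(l)}$, linked by
$$\pi^{(l)}=\Phi_l(\pi^{(l-1)}),\qquad l\ge1. \tag{1.1}$$
Interacting Markov chain Monte Carlo (i-MCMC) methods [4; 7] approximate them with one chain per level, each chain being driven by the occupation measure of the previous one. In filtering, the level is the number of observations, so large levels are of direct interest.

Bercu, Del Moral and Doucet [2, Theorem 2.1] proved that the occupation measure at a fixed level has Gaussian fluctuations when the samples are conditionally independent. They extended this to uniformly ergodic kernels in [3]. Fort, Moulines, Priouret and Vandekerkhove [8] treated geometrically ergodic kernels and unbounded functions, with an application to two levels. Del Moral and Doucet [7] obtained mean error bounds that are uniform in the level, but these give no limit law. For mean field particle methods, a joint limit in the horizon and the sample size was studied in [1]. We know of no such result for i-MCMC methods.

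This paper determines how many levels the theorems of [2; 3] can accommodate, and what replaces them at greater depth. The answer, $\frac12\log n$, has a simple explanation. An error made at iteration $p$ reaches iteration $n$, $k$ levels higher, with a weight of order $(\log(n/p))^k/k!$. The sum of the squared weights is carried by the indices with $\log(n/p)\approx2k$. When $2k$ exceeds $\log n$ there are no such indices, and the first few samples dominate.

We borrow the multilevel linearization from [2] and the use of the Poisson equation from [3; 7]. The limits beyond the critical depth are analogous to the random analytic functions that describe profiles of random trees [5; 9]; see [11] for Gaussian limits at intermediate levels of such trees. The role of the number $1/2$ recalls the dichotomy between small and large urns [12]. The main new difficulty is to control the nonlinear terms without losing a factor that grows with $k$.

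Section 2 states the results, and section 3 applies them to Feynman-Kac models. Sections 4 and 5 study the local errors and their propagation. The theorems are proved in sections 6 and 7. Two deterministic lemmas are proved in the appendix.

### 1.2 Description of the algorithm

For $l\ge1$ and a probability measure $\mu$ on $S^{(l-1)}$, let $M^{(l)}_\mu$ be a Markov kernel on $S^{(l)}$, measurable in $(\mu,x)$, with invariant measure $\Phi_l(\mu)$. At level $0$, the kernel $M^{(0)}_\mu=M^{(0)}$ and the measure $\Phi_0(\mu)=\pi^{(0)}$ do not depend on $\mu$.

The initial states $X_1^{(l)}$ are independent, with arbitrary laws. Given $\mathscr F_n=\sigma(X_p^{(l)}:p\le n,\ l\ge0)$, the states $X^{(l)}_{n+1}$ are independent, and
$$X_{n+1}^{(l)}\sim M^{(l)}_{\eta_n^{(l-1)}}(X_n^{(l)},\cdot),\qquad \eta_n^{(l)}=\frac1n\sum_{p=1}^n\delta_{X_p^{(l)}}.$$
The algorithm of [2], where time starts at $0$, is the case $M^{(l)}_\mu(x,\cdot)=\Phi_l(\mu)$. We call it *direct sampling*. Our object is the random field
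$$U_n^{(k)}=\sqrt n\,(\eta_n^{(k)}-\pi^{(k)}).$$

### 1.3 Notation and conventions

Test functions are bounded and measurable. We write $\|\cdot\|$ for the uniform, total variation and operator norms, and $\|\cdot\|_m$ for the $\mathbb L_m$ norm, $m\ge1$ being an integer. We set $\operatorname{osc}f=\sup f-\inf f$ and $\beta(D)=\sup\{\operatorname{osc}(Df):\operatorname{osc}f\le1\}$. For a random probability measure $\mu$ on $S^{(l)}$, put
$$d_m(\mu)=\sup_{\operatorname{osc}f\le1}\|(\mu-\pi^{(l)})(f)\|_m\le1,\qquad \varepsilon_l(n)=d_2(\eta_n^{(l)}).$$
Throughout, $t=\log n$, $N_t$ is a Poisson variable with mean $t$, and
$$c_l=\binom{2l}{l}\asymp\frac{4^l}{\sqrt{l+1}},\qquad \tau_{n,k}=\mathbb P(N_t\le2k)^{1/2}.$$
Positive constants $c,C$ may change from line to line. They may depend on the constants in the hypotheses, but not on times, levels, $m$ or $f$.

## 2 Fluctuation theorems

Fix $A\ge1$ and $\lambda\in(0,1)$. We always assume the following condition.

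**(M)** For all $l,r,\mu,\nu$, we have $\beta((M_\mu^{(l)})^r)\le A\lambda^r$ and $\|M^{(l)}_\mu-M^{(l)}_\nu\|\le A\|\mu-\nu\|$. For every $f$ and every random $\mu$, the quantity $\|(M^{(l)}_\mu-M^{(l)}_{\pi^{(l-1)}})f\|$ is dominated by a random variable of mean at most $A\operatorname{osc}(f)\,d_2(\mu)$.

We write
$$\Phi_l(\mu)-\pi^{(l)}=(\mu-\pi^{(l-1)})D_l+\Xi_l(\mu), \tag{2.1}$$
where $D_l$ is a bounded integral operator, normalized so that $\pi^{(l-1)}D_l=0$. Let $D_{j,k}=D_j\cdots D_k$, with $D_{k+1,k}=\mathrm{Id}$. We consider two classes of mappings.

**(L)** *Smooth Lipschitz mappings.* For some $\Lambda>1/2$, all $l,m,f$ and all random $\mu$,
$$\beta(D_l)\le\Lambda,\qquad d_m(\Phi_l(\mu))\le\Lambda\,d_m(\mu),\qquad \|\Xi_l(\mu)(f)\|_m\le A\operatorname{osc}(f)\,d_{2m}(\mu)^2 .$$

**(F)** *Stable Feynman-Kac mappings.* We have $\Phi_l(\mu)(f)=\mu(Q_lf)/\mu(G_{l-1})$, where $Q_lf=G_{l-1}L_lf$, the $L_l$ are Markov kernels, and the potentials $G_l>0$ are normalized by $\pi^{(l)}(G_l)=1$. The functions $h_{j,k}=Q_{j+1}\cdots Q_k1$, with $h_{k,k}=1$, satisfy
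$$A^{-1}\le h_{j,k}\le A,\qquad \|h_{j,k+1}-h_{j,k}\|\le A\lambda^{k-j}\qquad(j\le k).$$
In this case $D_lf=Q_l(f-\pi^{(l)}(f))$.

The limit field of [2; 3] is
$$U^{(k)}=\sum_{j=0}^k\sqrt{c_{k-j}}\;V^{(j)}D_{j+1,k}.$$
Here the $V^{(j)}$ are independent centered Gaussian fields. With $\bar h=h-\pi^{(j)}(h)$, the variance of $V^{(j)}(h)$ is
$$\sigma_j^2(h)=\pi^{(j)}(\bar h^2)+2\sum_{r\ge1}\pi^{(j)}\big(\bar h\,(M^{(j)}_{\pi^{(j-1)}})^r\bar h\big).$$

For a function $f$ on $S^{(k)}$ and $j\le k$, define
$$f_j=D_{j+1,k}f,\qquad b_j=b_j(f)=\begin{cases}\operatorname{osc}f_j&\text{under (F)},\\ \Lambda^{k-j}\operatorname{osc}f&\text{under (L)},\end{cases}\qquad |f|_k^2=\sum_{j=0}^kc_{k-j}\,b_j^2 .$$
Thus $\operatorname{osc}f_j\le b_j$, and $|f|_k^2$ is the variance of $U^{(k)}(f)$ with each $\sigma_j(f_j)$ replaced by $b_j$. We measure the error of the Gaussian approximation by
$$\mathcal E_{n,k}(R)=\sup_{|f|_k\le R}\big|\mathbb E\,e^{\mathrm iU_n^{(k)}(f)}-\mathbb E\,e^{\mathrm iU^{(k)}(f)}\big| .$$
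The fields are linear in $f$, so this controls their finite dimensional distributions.

**Theorem 2.1.** *Assume (M), and let $R>0$.*

*(a) Under (F), or under (L) with $\Lambda<e/2$, for all $n\ge2$ and $k\ge0$,*
$$\mathcal E_{n,k}(R)\le C(R)\,\tau_{n,k}.$$
*In particular, $\mathcal E_{n,k}(R)\to0$ for every sequence $k=k_n$ such that*
$$\frac{\log n-2k}{\sqrt{\log n}}\longrightarrow+\infty. \tag{2.2}$$

*(b) Under (L) with $\Lambda\ge e/2$, for each $\varkappa<1/(2\log2\Lambda)$ there is $\epsilon>0$ such that $\mathcal E_{n,k}(R)\le C(R,\varkappa)\,n^{-\epsilon}$ for all $k\le\varkappa\log n$.*

Consequently, in these ranges, $U_n^{(k)}(f)/(\operatorname{Var}U^{(k)}(f))^{1/2}$ is asymptotically standard normal along any sequence of functions with $\operatorname{Var}U^{(k)}(f)\ge c|f|_k^2>0$.

Theorem 2.1 contains the central limit theorems of [2; 3]. Those papers bound $|\Xi_l(\mu)(f)|$ by an integrable mixture of products $|(\mu-\pi^{(l-1)})(h)|\,|(\mu-\pi^{(l-1)})(h')|$, and the increments of the kernels by a mixture of single factors. By the inequalities of Minkowski and Cauchy-Schwarz, (M) and (L) then hold on any finite set of levels, for some $A,\lambda,\Lambda$. Levels above $k$ play no role in $U_n^{(k)}$.

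The next two theorems concern test functions that the semigroup forgets slowly.

**Definition 2.2.** *Assume either (F) and $1/2<\rho\le1$, or (L) and $\rho=\Lambda<e/2$. A sequence of functions $\varphi_k$ on $S^{(k)}$ is a* slow mode *of rate $\rho$ if:*

1. *$b_j(\varphi_k)\le C\rho^{k-j}$ for all $j\le k$;*
2. *for each $j$, the functions $g_j^k=\rho^{j-k}D_{j+1,k}\varphi_k$ converge uniformly to some $g_j$ as $k\to\infty$;*
3. *$\sigma_0(g_0)>0$.*

*We then set $\sigma^2=\sum_{j\ge0}(2\rho)^{-2j}\sigma_j^2(g_j)\in(0,\infty)$.*

Section 3 shows that path space models have slow modes. Since $c_{k-j}/c_k\to4^{-j}$ and $c_{k-j}/c_k\le C4^{-j}\sqrt{j+1}$, dominated convergence gives
$$\operatorname{Var}U^{(k)}(\varphi_k)\sim\sigma^2\rho^{2k}c_k,\qquad |\varphi_k|_k^2\le C\rho^{2k}c_k. \tag{2.3}$$

**Theorem 2.3.** *Assume (M), let $(\varphi_k)$ be a slow mode, and let $k=k_n\to\infty$.*

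*(a) If $\limsup k/\log n\le1/2$, then*
$$\frac{U_n^{(k)}(\varphi_k)}{\rho^k\sqrt{c_k\,\mathbb P(N_t>2k)}}\Longrightarrow\mathcal N(0,\sigma^2).$$

*(b) If $(2k-\log n)/\sqrt{\log n}\to x\in[-\infty,\infty]$, then*
$$\frac{U_n^{(k)}(\varphi_k)}{\rho^k\sqrt{c_k}}\Longrightarrow\mathcal N\Big(0,\ \sigma^2\int_x^\infty\frac{e^{-y^2/2}}{\sqrt{2\pi}}\,dy\Big).$$

*In particular, in any model with a slow mode, $\mathcal E_{n,k}(1)\to0$ if and only if (2.2) holds.*

To go beyond the critical depth, we introduce the innovations
$$\xi_p^{(j)}=\delta_{X_p^{(j)}}-\pi^{(j)}-(\eta_{p-1}^{(j-1)}-\pi^{(j-1)})D_j ,$$
where the last term is omitted if $p=1$ or $j=0$. We also set
$$J_\rho=\{z\in(1/2,\rho\wedge1):\ z\log(e\rho/z)<1\}.$$
For $1/2<\rho<e/2$, this is a nonempty open interval with left endpoint $1/2$. It equals $(1/2,\rho)$ if $\rho\le1$.

**Theorem 2.4.** *Assume (M), let $(\varphi_k)$ be a slow mode, and let $k/\log n\to z\in J_\rho$. Then, in every $\mathbb L_m$,*
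$$\frac{n\,k!}{(\rho\log n)^k}\,(\eta_n^{(k)}-\pi^{(k)})(\varphi_k)\longrightarrow W(z):=\sum_{j\ge0}\Big(\frac z\rho\Big)^j\sum_{p\ge1}\frac{\Gamma(p)}{\Gamma(p+z)}\,\xi_p^{(j)}(g_j).$$
*Moreover, $\|W(z)\|_m\le C(z)\,m^{1-z}$. The variable $W(z)$ is nonconstant and non-Gaussian for all $z\in J_\rho$ close enough to $1/2$, and for all $z\in J_\rho$ outside a discrete set.*

As an example, use direct sampling on $S^{(l)}=\{-1,1\}$, with $\pi^{(l)}$ uniform and $\varphi(x)=x$, and let $\Phi_l(\mu)$ have mean $\sin(\Lambda\mu(\varphi))$. Then (L) holds and $D_l\varphi=\Lambda\varphi$. If $\Lambda<e/2$, the sequence $\varphi_k=\varphi$ is a slow mode. For every $\Lambda$, we have $|U_n^{(k)}(\varphi)|\le\sqrt n$, whereas $\operatorname{Var}U^{(k)}(\varphi)\asymp|\varphi|_k^2\asymp\Lambda^{2k}c_k$. Hence Theorem 2.1(b) fails for $\varkappa>1/(2\log2\Lambda)$.

## 3 Feynman-Kac semigroups

Under (F), we have $G_l=h_{l,l+1}\in[A^{-1},A]$, and
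$$\Phi_l(\mu)(f)-\pi^{(l)}(f)=\frac{\mu(D_lf)}{\mu(G_{l-1})},\qquad \Xi_l(\mu)(f)=\Big(\frac1{\mu(G_{l-1})}-1\Big)\mu(D_lf). \tag{3.1}$$
For $j<k$,
$$D_{j+1,k}f=Q_{j+1}\cdots Q_k(f-\pi^{(k)}(f)),\qquad \|D_{j+1,k}f\|\le A\operatorname{osc}f. \tag{3.2}$$
Direct sampling satisfies (M), after enlarging $A$.

Condition (F) follows from the usual mixing assumptions. Suppose that $G_l(x)/G_l(y)$ is uniformly bounded, and that
$$L_{l+1}\cdots L_{l+r}(x,\cdot)\ge\epsilon\,L_{l+1}\cdots L_{l+r}(y,\cdot)$$
for some $r\ge1$, $\epsilon>0$ and all $l,x,y$. By [6, Section 4.3], the ratios $h_{j,k}(x)/h_{j,k}(y)$ are uniformly bounded, and the Markov kernels $P_{j,k}f=Q_{j+1}\cdots Q_kf/h_{j,k}$ satisfy $\beta(P_{j,k})\le C\lambda^{k-j}$ for some $\lambda<1$. Now (F) follows from $\pi^{(j)}(h_{j,k})=1$ and $h_{j,k+1}=h_{j,k}P_{j,k}G_k$.

In a *path space model*, $S^{(l)}=E_0\times\dots\times E_l$, the kernel $L_l$ appends one step of a Markov chain, and $G_l$ depends on the last coordinate. The functions $h_{j,k}$ are those of the model for the last coordinate, so (F) holds whenever the latter is mixing. Take $\varphi_k(x_0,\dots,x_k)=\varphi(x_0)$. By (3.2),
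$$D_{j+1,k}\varphi_k=h_{j,k}\,\big(\varphi(x_0)-\pi^{(0)}(h_{0,k}\varphi)\big),$$
which converges uniformly as $k\to\infty$. The limit $g_0$ is centered, and it is nonzero in $\mathbb L_2(\pi^{(0)})$ unless $\varphi$ is almost surely constant. We obtain the following consequence of Theorems 2.3 and 2.4.

**Corollary 3.1.** *Consider a path space model satisfying (F) and (M), with direct sampling at level $0$. Suppose that $\varphi$ is not $\pi^{(0)}$-almost surely constant. Then $(\varphi_k)$ is a slow mode of rate $1$. Hence $\mathcal E_{n,k}(1)\to0$ if and only if (2.2) holds, and Theorem 2.4 applies for every $z\in(1/2,1)$.*

The rate in Theorem 2.1(a) is optimal simultaneously in $n$ and $k$.

**Proposition 3.2.** *Consider direct sampling for the path space model of independent fair signs, with $G_l=1$ and $X_1^{(l)}=(1,\dots,1)$. Then $\mathcal E_{n,k}(1)\ge c\,\tau_{n,k}$ for all $n\ge2$ and $k\le\frac12\log n$.*

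The proof is at the end of section 6.

## 4 The local interaction fields

From now on, we assume (M) and one of (L), (F). In both cases, $d_2(\Phi_l(\mu))\le Cd_2(\mu)$ and $|\Xi_l(\mu)(h)|\le C\operatorname{osc}h$.

We split $\xi_p^{(j)}=\zeta_p^{(j)}+\Xi_p^{(j)}$, where, for $p\ge2$,
$$\zeta_p^{(j)}=\delta_{X_p^{(j)}}-\Phi_j(\eta_{p-1}^{(j-1)}),\qquad \Xi_p^{(j)}=\Xi_j(\eta_{p-1}^{(j-1)}).$$
By convention, $\zeta_1^{(j)}=\delta_{X_1^{(j)}}-\pi^{(j)}$, and $\Xi_p^{(j)}=0$ if $p=1$ or $j=0$. Put $Z_n^{(j)}=\sum_{p\le n}\zeta_p^{(j)}$. Martingales refer to the filtration that reveals the $X_p^{(j)}$, $j\le k$, in the lexicographic order of $(p,j)$.

**Lemma 4.1.** *There are martingale differences $\Delta_p^{(j)}(h)$, linear in $h$ and bounded by $C\operatorname{osc}h$, with the following properties. If $\operatorname{osc}h\le1$, $w_a\ge\dots\ge w_n\ge0$ and $|w|^2=\sum_pw_p^2$, then*
$$\Big|\sum_{p=a}^nw_p(\zeta_p^{(j)}-\Delta_p^{(j)})(h)\Big|\le C\Big(w_a+1_{j\ge1}\sum_{p=a\vee2}^n\frac{w_p}p\Big), \tag{4.1}$$
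$$\Big\|\max_{q\le n}\Big|\sum_{p=a}^qw_p\zeta_p^{(j)}(h)\Big|\Big\|_m\le C\sqrt m\,|w|. \tag{4.2}$$
*If $a=1$, the predictable quadratic variation $V$ of $\sum_pw_p\Delta_p^{(j)}(h)$ satisfies*
$$\mathbb E\big|V-|w|^2\sigma_j^2(h)\big|\le C\Big(w_1|w|+1_{j\ge1}\sum_{p=2}^nw_p^2\,\varepsilon_{j-1}(p-1)\Big). \tag{4.3}$$

**Proof.** We drop the index $j$, and write $\mu_p=\eta_p^{(j-1)}$ and $\mu_*=\pi^{(j-1)}$. The function $P_\mu h=\sum_{r\ge0}(M_\mu^rh-\Phi(\mu)(h))$ is bounded by $C\operatorname{osc}h$, and
$$(\mathrm{Id}-M_\mu)P_\mu h=P_\mu(\mathrm{Id}-M_\mu)h=h-\Phi(\mu)(h).$$
It follows that
$$P_\mu h-P_\nu h=P_\mu(M_\mu-M_\nu)P_\nu h-(\Phi(\mu)-\Phi(\nu))(P_\nu h), \tag{4.4}$$
and that $\Phi(\mu)-\Phi(\nu)=\Phi(\mu)(M_\mu-M_\nu)P_\nu$. Thus $\|P_\mu h-P_\nu h\|\le C\|\mu-\nu\|$.

Let $F_p=M_{\mu_p}P_{\mu_p}h$. Set $\Delta_1=0$ and $\Delta_p(h)=P_{\mu_{p-1}}h(X_p)-F_{p-1}(X_{p-1})$ for $p\ge2$. Then, for $p\ge2$,
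$$(\zeta_p-\Delta_p)(h)=F_{p-1}(X_{p-1})-F_p(X_p)+(F_p-F_{p-1})(X_p).$$
The last term vanishes at level $0$. Otherwise it is at most $C/p$ in absolute value, because $\|\mu_p-\mu_{p-1}\|\le2/p$. Summation by parts gives (4.1). The right side of (4.1) is at most $C|w|$, so the maximal Azuma-Hoeffding inequality gives (4.2).

Let $H_\mu(x)$ be the variance of $P_\mu h$ under $M_\mu(x,\cdot)$, and put $H=H_{\mu_*}$. Then $\pi^{(j)}(H)=\sigma_j^2(h)$, and the conditional variance of $\Delta_p(h)$ is $H_{\mu_{p-1}}(X_{p-1})$. For $p\ge2$,
$$H_{\mu_{p-1}}(X_{p-1})-\sigma_j^2(h)=(H_{\mu_{p-1}}-H)(X_{p-1})+\zeta_{p-1}(H)+1_{p\ge3}\big(\Phi(\mu_{p-2})-\pi^{(j)}\big)(H).$$
With $g=P_{\mu_*}h$, formula (4.4) gives
$$\|H_\mu-H\|\le C\|(M_\mu-M_{\mu_*})g\|+\|(M_\mu-M_{\mu_*})g^2\|.$$
So the first and third terms have $\mathbb L_1$ norms at most $C\varepsilon_{j-1}(p-1)$ and $C\varepsilon_{j-1}(p-2)$. Both vanish at level $0$. Multiply by $w_p^2$ and sum, using $w_p\le w_{p-1}$ for the third term. By (4.2), the second term contributes at most $C(\sum w_p^4)^{1/2}\le Cw_1|w|$. The index $p=1$ contributes at most $Cw_1^2$. This proves (4.3). ∎

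## 5 An exact multilevel expansion

### 5.1 The expansion and its weights

For $1\le p\le n$, define $s_l(p,n)$ by
$$\prod_{q=p}^{n-1}\Big(1+\frac yq\Big)=\sum_{l\ge0}s_l(p,n)\,y^l,\qquad\text{and set}\qquad v_l=\frac1n\sum_{p=1}^ns_l(p,n)^2 .$$
These weights are nonnegative and nonincreasing in $p$. Sorting the monomials by their largest or smallest index gives
$$s_{l+1}(p,n)=\sum_{q=p}^{n-1}\frac{s_l(p,q)}q=\sum_{q=p}^{n-1}\frac{s_l(q+1,n)}q. \tag{5.1}$$

**Proposition 5.1.** *For all $n,k$ and $f$,*
$$n(\eta_n^{(k)}-\pi^{(k)})(f)=\sum_{j=0}^k\sum_{p=1}^ns_{k-j}(p,n)\,\xi_p^{(j)}(f_j).$$

**Proof.** By the definition of the innovations,
$$n(\eta_n^{(k)}-\pi^{(k)})=\sum_{p\le n}\xi_p^{(k)}+\sum_{q<n}(\eta_q^{(k-1)}-\pi^{(k-1)})D_k,$$
without the last sum if $k=0$. We conclude by induction on $k$ and (5.1). ∎

The next lemma is proved in the appendix. For $p=1$, part (c) is a classical estimate for Stirling numbers [10].

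**Lemma 5.2.** *(a) For $p\ge2$, we have $s_l(p,n)\le(\log\frac n{p-1})^l/l!$. For $p\ge1$ and $z\in(0,1]$,*
$$s_l(p,n)\le e\,\omega_l\,p^{-z},\qquad\text{where}\quad\omega_l=n^zz^{-l}(l+1)^{-1/2}.$$

*(b) If $l\le t$, then $s_l(1,n)\le Ct^l/l!$ and*
$$|v_l-c_l\,\mathbb P(N_t>2l)|\le C\,c_l\,\mathbb P(N_t=2l).$$
*If $l\le t/2$, then $s_l(1,n)\ge t^l/(2\,l!)$.*

*(c) If $n\to\infty$ and $l/t\to z>0$, then $l!\,t^{-l}s_l(p,n)\to\Gamma(p)/\Gamma(p+z)$ for each fixed $p$.*

We shall often use the elementary relations
$$\omega_{l-r}\le\omega_l\,z^r\sqrt{r+1}\quad(0\le r\le l),\qquad \frac{t^l}{l!\sqrt n}=\sqrt{c_l\,\mathbb P(N_t=2l)}. \tag{5.2}$$

### 5.2 Moment estimates

Under (F), put $a_q^{(k)}=1/\eta_q^{(k)}(G_k)$. Polynomial bounds that are uniform in the level go back to [7]. We need one with explicit dependence on $m$.

**Lemma 5.3.** *Under (F), there is $\gamma\in(0,1/2)$ such that $\|a_q^{(k)}-1\|_m\le C(m/q)^\gamma$ for all $k,q,m$.*

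**Proof.** Choose $\gamma\in(0,1/2)$ so small that $\theta=1+A^2\gamma/(1-\gamma)$ satisfies $\theta\lambda<1$. Use $|Z^{(j)}_n(h)|\le n\operatorname{osc}h$ for $n\le m$, and (4.2) on each block $2^im<n\le2^{i+1}m$. This gives
$$\Big\|\sup_nn^{\gamma-1}|Z_n^{(j)}(h)|\Big\|_m\le Cm^\gamma\operatorname{osc}h. \tag{5.3}$$

Fix $k$. For $j\le k$, put $h_j=h_{j,k}$, $\hat h_j=h_{j,k+1}-h_{j,k}$ and
$$r_n^{(j)}=\eta_n^{(j)}(\hat h_j)/\eta_n^{(j)}(h_j),\qquad r_n^{(-1)}=0.$$
Then $|r_n^{(j)}|\le A^2\lambda^{k-j}$. Let $y_q=\Phi_j(\eta_q^{(j-1)})(h_j)\in[A^{-1},A]$. Since $Q_jh_j=h_{j-1}$ and $Q_j\hat h_j=\hat h_{j-1}$, we have $\Phi_j(\eta_q^{(j-1)})(\hat h_j)=y_qr_q^{(j-1)}$. Also $\pi^{(j)}(h_j)=1$ and $\pi^{(j)}(\hat h_j)=0$. Therefore
$$r_n^{(j)}\Big(1+\sum_{q<n}y_q\Big)=Z_n^{(j)}(\hat h_j)-r_n^{(j)}Z_n^{(j)}(h_j)+\sum_{q<n}y_qr_q^{(j-1)} .$$
The bracket on the left is at least $n/A$. After division by it, the $y_q$ become weights $\bar y_q\le A^2/n$ of total mass at most $1$. Hence
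$$\sum_{q<n}\bar y_q(n/q)^\gamma\le1+\frac{A^2}n\sum_{q\le n}\big((n/q)^\gamma-1\big)\le\theta .$$
By (5.3), the variables $x_j=\sup_nn^\gamma|r_n^{(j)}|$ satisfy $\|x_j\|_m\le C\lambda^{k-j}m^\gamma+\theta\|x_{j-1}\|_m$. Thus $\|x_k\|_m\le Cm^\gamma$. Finally, $r_q^{(k)}=\eta_q^{(k)}(G_k)-1$, so $|a_q^{(k)}-1|\le A|r_q^{(k)}|$. ∎

**Lemma 5.4.** *Uniformly in $w\in[1/2,1]$,*
$$\|(\eta_n^{(k)}-\pi^{(k)})(f)\|_m\le C\Big(\frac mn\Big)^{1-w}\sum_{j=0}^kb_j\,w^{j-k}.$$

**Proof.** Under (L), inequality (4.2) and $n\wedge\sqrt{mn}\le m^{1-w}n^w$ give
$$n\,d_m(\eta_n^{(j)})\le Cm^{1-w}n^w+\Lambda\sum_{q<n}d_m(\eta_q^{(j-1)}),$$
without the last sum if $j=0$. Since $\sum_{q<n}q^{w-1}\le n^w/w$, the claim follows by induction.

Under (F), we may assume that $n\ge m$ and $\pi^{(k)}(f)=0$. All the $f_j$ are then centered, and (3.1) gives
$$n\,\eta_n^{(j)}(f_j)=Z_n^{(j)}(f_j)+\sum_{q<n}a_q^{(j-1)}\eta_q^{(j-1)}(f_{j-1}).$$
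The terms with $q<m$ contribute at most $Cmb_{j-1}$. For $q\ge m$, put $s=(m/q)^{\gamma/2}$ and $r=\lceil4/\gamma\rceil$. With $a=a_q^{(j-1)}$ and $u=\eta_q^{(j-1)}(f_{j-1})$, we have
$$|au|\le(1+s)|u|+b_{j-1}|a-1|^rs^{1-r}.$$
By Lemma 5.3 at order $rm$, the last term has $\mathbb L_m$ norm at most $Cb_{j-1}(m/q)^2$. Moreover, $b_{j-1}\le2Ab_j$ by (3.2). So $y_j(n)=n\|\eta_n^{(j)}(f_j)\|_m$ satisfies
$$y_j(n)\le Cb_j\sqrt{mn}+\sum_{m\le q<n}\theta_q\,y_{j-1}(q),\qquad\theta_q=\frac{1+(m/q)^{\gamma/2}}q,\quad y_{-1}=0.$$
Let $\psi(n)=\prod_{m\le q<n}(1+w\theta_q)$. Then
$$(n/m)^w\le\psi(n)\le C(n/m)^w,\qquad \sum_{m\le q<n}\theta_q\psi(q)=\frac{\psi(n)-1}w .$$
Induction on $j$ gives $y_j(n)\le Cm\,\psi(n)\sum_{i\le j}b_iw^{i-j}$, with the same $C$ at every step. ∎

Adopt the convention $\Lambda=1$ under (F). Lemma 5.4 and (3.2) show that, in both cases,
$$\varepsilon_j(q)\le Cq^{w-1}\sum_{l\le j}(\Lambda/w)^l,\qquad \varepsilon_j(q)^2\le C\min\big(1,(2\Lambda)^{2j}/q\big). \tag{5.4}$$

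**Lemma 5.5.** *Let $\rho$ be as in Definition 2.2, and let $z\in\{1/2\}\cup J_\rho$. There are $\alpha>1-z$ and $K\in[1,\rho/z)$ such that*
$$\|\Xi_{q+1}^{(j)}(h)\|_m\le C(z)\,K^j\,(1\wedge m/q)^\alpha$$
*for all $j,q,m$ and all $h$ on $S^{(j)}$ satisfying $b_i(h)\le\rho^{j-i}$ for $i\le j$.*

**Proof.** The left side is bounded, so we may assume that $q\ge m$.

Under (F), choose $w$ with $z<w<\rho\wedge(z+\gamma)$. By (3.1), the Cauchy-Schwarz inequality and Lemmas 5.3 and 5.4, the bound holds with $\alpha=\gamma+1-w$ and $K=\rho/w$.

Under (L), let $\phi(w)=\log(\rho/w)/(1-w)$. Then
$$\phi'(z)=\frac{z\log(e\rho/z)-1}{z(1-z)^2}<0.$$
Take $w\in(z,\rho\wedge1)$ close to $z$. We can then choose $\alpha\in(1-z,2(1-w)]$ with $\alpha\phi(w)<(1-z)\phi(z)=\log(\rho/z)$. Since $d_{2m}\le1$, Lemma 5.4 gives
$$d_{2m}(\eta_q^{(j-1)})^2\le d_{2m}(\eta_q^{(j-1)})^{\alpha/(1-w)}\le C(m/q)^\alpha e^{\alpha\phi(w)j}.$$
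We take $K=e^{\alpha\phi(w)}$. ∎

## 6 Proof of the central limit theorem

Fix $n$, $k$ and $f$. We approximate $U_n^{(k)}(f)$ by the martingale sum
$$\mathscr M=\frac1{\sqrt n}\sum_{j=0}^k\sum_{p=1}^ns_{k-j}(p,n)\,\Delta_p^{(j)}(f_j).$$
Set $v=\sum_jv_{k-j}\sigma_j^2(f_j)$ and $B^2=\sum_jv_{k-j}b_j^2$. There are three sources of error: the largest weights, the nonlinearity and the conditional variances. They are measured by
$$I_1=\frac1{\sqrt n}\Big(\sum_{j=0}^kb_js_{k-j}(1,n)+\sum_{j=1}^kb_js_{k-j+1}(1,n)\Big),$$
$$I_2=\frac1{\sqrt n}\sum_{j=1}^k\sum_{q<n}s_{k-j}(q+1,n)\,\mathbb E|\Xi_{q+1}^{(j)}(f_j)|,$$
$$I_3=\frac1n\sum_{j=1}^kb_j^2\sum_{q<n}s_{k-j}(q+1,n)^2\,\varepsilon_{j-1}(q).$$

**Proposition 6.1.** *We have $\mathbb E|U_n^{(k)}(f)-\mathscr M|\le CI_1+I_2$. If $B\le R$, then*
$$|\mathbb E\,e^{\mathrm i\mathscr M}-e^{-v/2}|\le C(R)\,(BI_1+I_3).$$

**Proof.** The first bound follows from Proposition 5.1, (4.1) and the second identity in (5.1).

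For the second bound, we use the classical compensated exponential. The increments $Y_r$ of $\mathscr M$ are bounded by $y=C\min(I_1,B)$. Their conditional variances $V_r$ have a sum $V\le CB^2$. By Taylor's formula,
$$\big|\mathbb E(e^{\mathrm iY_r}\mid\text{past})-e^{-V_r/2}\big|\le(y+y^2)V_r .$$
Telescoping the products $\prod_{r\le r'}e^{\mathrm iY_r+V_r/2}$, we obtain
$$|\mathbb E\,e^{\mathrm i\mathscr M+V/2}-1|\le C(R)\,yB^2\le C(R)\,BI_1.$$
Replacing $V$ by $v$ costs at most $C(R)\,\mathbb E|V-v|$. By (4.3), $\mathbb E|V-v|\le C(BI_1+I_3)$. ∎

The bound on $I_2$ requires a careful choice of $z$ in Lemma 5.2(a). It is supplied by the following lemma, proved in the appendix.

**Lemma 6.2.** *Let $1\le k\le t/2$ and $z=(k-\frac12\sqrt k)/t\in(0,\frac12)$. If $\kappa\ge1$ and $2z\kappa<1$, then, with a universal constant $C$,*
$$\frac1{\sqrt n}\sum_{j=0}^kb_j\kappa^j\omega_{k-j}\le C\,|f|_k\,\tau_{n,k}\Big(\frac{1-2z}{1-2z\kappa}\Big)^{1/2}.$$

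**Proof of Theorem 2.1(a).** Write $\tau=\tau_{n,k}$. If $k>t/2$, then $\tau^2\ge\mathbb P(N_{2k}\le2k)\ge c$ and there is nothing to prove. Assume that $k\le t/2$. By Lemma 5.2(b),
$$B\le C|f|_k,\qquad |v-\operatorname{Var}U^{(k)}(f)|\le C|f|_k^2\tau^2 .$$
In view of Proposition 6.1, it suffices to prove
$$I_1\le C|f|_k\tau,\qquad I_2\le C|f|_k\tau,\qquad I_3\le C|f|_k^2\tau. \tag{6.1}$$

The first bound follows from Lemma 5.2(b), (5.2), $c_{l+1}\le4c_l$ and the Cauchy-Schwarz inequality. If $k=0$, then $I_2=I_3=0$. So let $k\ge1$, and take $z$ as in Lemma 6.2. No constant below depends on $z$.

*The term $I_3$.* Let $T_r$ be the $r$-th arrival time of a unit rate Poisson process. Put $l=k-j$ and $F(x)=\min(1,(2\Lambda)^{2j}/x)^{1/2}$. Use Lemma 5.2(a) and (5.4), and compare the term of index $q$ with an integral over $(q-1,q]$. This gives
$$\frac1n\sum_{q<n}s_l(q+1,n)^2\varepsilon_{j-1}(q)\le\frac C{n\,l!^2}\int_0^n\Big(\log\frac nx\Big)^{2l}F(x)\,dx=Cc_l\,\mathbb E\,F(ne^{-T_{2l+1}}). \tag{6.2}$$
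The function $s\mapsto e^s\,\mathbb P(T_r>s)$ is nondecreasing, and $\inf_{r\ge1}\mathbb P(T_r>r)>0$. Hence $\min(1,e^{r-s})\le C\,\mathbb P(T_r>s)$ for all $s$. As $2\Lambda\le e$, we get $F(x)^2\le C\,\mathbb P(T_{2j}>\log x)$. Convolving the two gamma laws,
$$\mathbb E\,F(ne^{-T_{2l+1}})^2\le C\,\mathbb P(T_{2k+1}>t)=C\tau^2 .$$
So (6.2) is at most $Cc_l\tau$, which proves the bound on $I_3$.

*The term $I_2$ under (F).* Suppose that $\|a_q^{(i)}-1\|_2\le C\kappa^iq^{-\alpha}$ for all $i,q$, and let $w\in[1/2,1]$. By (3.1) and Lemma 5.4,
$$\mathbb E|\Xi_{q+1}^{(i+1)}(f_{i+1})|\le C\kappa^iq^{w-1-\alpha}\sum_{j\le i}b_jw^{j-i}.$$
Write $i=j+r$. Lemma 5.2(a) and (5.2) give
$$I_2\le C\Big[\frac1{\sqrt n}\sum_jb_j\kappa^j\omega_{k-j}\Big]\Big[\sum_{r\ge0}\sqrt{r+2}\,\Big(\frac{z\kappa}w\Big)^r\Big]\Big[z\sum_{q\ge1}q^{w-1-\alpha-z}\Big]. \tag{6.3}$$

If $z\ge\frac12-\frac\gamma4$, Lemma 5.3 allows $\kappa=1$ and $\alpha=\gamma$. Take $w=\frac12+\frac\gamma4$. Then $z\kappa/w\le(1+\gamma/2)^{-1}$ and $w-\alpha-z\le-\gamma/2$.

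If $z<\frac12-\frac\gamma4$, put $w'=\frac12+2z^2$, which is bounded away from $1$. By (5.4), we may take $\kappa=1/w'$ and $\alpha=1-w'$. Take $w=\frac12$. Then
$$\frac{z\kappa}w=2z\kappa=1-\frac{(1-2z)^2}{2w'}\le1-\frac{\gamma^2}8,\qquad w-\alpha-z=-z(1-2z)\le-\frac{z\gamma}2 .$$

In both cases, the last two brackets in (6.3) are bounded. The first is at most $C|f|_k\tau$ by Lemma 6.2.

*The term $I_2$ under (L).* Here $b_j=b_0\Lambda^{-j}$. Suppose that $\mathbb E|\Xi_{q+1}^{(j)}(h)|\le CK^jq^{-\alpha}\operatorname{osc}h$, with $K\le C$. Then
$$I_2\le C\,\frac{b_0\omega_k}{\sqrt n}\Big[\sum_{j\ge1}\sqrt{j+1}\,\Big(\frac{zK}\Lambda\Big)^{j-1}\Big]\Big[z\sum_{q\ge1}q^{-z-\alpha}\Big].$$
Lemma 6.2 with $\kappa=1$ gives $b_0\omega_k/\sqrt n\le C|f|_k\tau$. It remains to bound the two brackets.

Lemma 5.5, applied at the point $1/2$, provides $\alpha>1/2$ and $K<2\Lambda$. Fix $z_0\in(0,1/2)$ with $z_0+\alpha>1$. This pair $(\alpha,K)$ handles all $z\in[z_0,1/2]$.

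For $z<z_0$, fix $\epsilon\in(0,1)$ with $2z_0e^{1-2z_0+\epsilon}<1$. By (5.4), we may take $\alpha=1-(1-\epsilon)z$ and $K=(2\Lambda)^{2\alpha}$. Then $z+\alpha=1+\epsilon z$, and
$$zK/\Lambda=2z(2\Lambda)^{2\alpha-1}\le2z\,e^{1-2z+\epsilon}\le2z_0e^{1-2z_0+\epsilon}<1 .$$
Both brackets are again bounded, and (6.1) is proved.

Finally, the central limit theorem for $N_t$ shows that $\tau_{n,k}\to0$ is equivalent to (2.2). ∎

**Proof of Theorem 2.1(b).** Put $L=\log2\Lambda\ge1$, so that $2\varkappa L<1$ and $\varkappa<1/2$. By Chernoff's bound, $\tau_{n,k}\le n^{-c}$. The above estimates of $B$, $v$ and $I_1$ remain valid.

Let $\epsilon>0$ be small. In (6.2), use $F(x)\le((2\Lambda)^{2j}/x)^\epsilon$. This gives
$$\mathbb E\,F(ne^{-T_{2l+1}})\le n^{-\epsilon}e^{2jL\epsilon}(1-\epsilon)^{-2l-1}\le Cn^{-\epsilon(1-2\varkappa L)+O(\epsilon^2)},$$
which controls $I_3$. For $I_2$, take $z=\frac12-\epsilon$ and $\alpha=\frac12+\epsilon+\epsilon^2$. By (5.4), $\varepsilon_{j-1}(q)^2\le C((2\Lambda)^{2j}/q)^\alpha$. Since $z+\alpha>1$, Lemma 5.2(a) gives
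$$I_2\le C(\epsilon)\,n^{-\epsilon}\,2^kb_0\sum_{j=1}^k(2z)^{j-k}(2\Lambda)^{(2\alpha-1)j}\le C(\epsilon)\,|f|_k\,(k+1)^{5/4}\,n^{-\epsilon(1-2\varkappa L)+O(\epsilon^2)} .$$
The exponents of $n$ are negative for small $\epsilon$. We conclude by Proposition 6.1. ∎

**Proof of Proposition 3.2.** Take $f(x)=\sum_{i\le k}\alpha_ix_i$ with $\alpha_i\ge0$. Then $b_j=2\sum_{i\le j}\alpha_i$, and this can be any nonnegative nondecreasing sequence. Here $\Xi_p^{(j)}=0$, and $\zeta_p^{(j)}=\Delta_p^{(j)}$ for $p\ge2$. Thus $U_n^{(k)}(f)=\mathscr M+\vartheta$, with the deterministic shift
$$\vartheta=\frac1{2\sqrt n}\sum_jb_j\,s_{k-j}(1,n).$$
Let $\bar\tau^2=\sum_{l\le k}\mathbb P(N_t=2l)$. The Poisson probabilities increase up to $2k\le t$, so $\bar\tau^2\ge\tau_{n,k}^2/2$. For $u\in(0,1/2]$, choose
$$b_{k-l}=\frac u{\bar\tau}\max_{l\le r\le k}\Big(\frac{\mathbb P(N_t=2r)}{c_r}\Big)^{1/2}.$$
Since $\sum_{l\le r}c_l\le2c_r$, we have $|f|_k^2\le2u^2$. By Lemma 5.2(b), (5.2) and (6.1), $u\bar\tau/4\le\vartheta\le Cu\tau_{n,k}$. Proposition 6.1 and (6.1) now give
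$$\operatorname{Im}\mathbb E\,e^{\mathrm iU_n^{(k)}(f)}\ge e^{-v/2}\sin\vartheta-Cu^2\tau_{n,k}\ge c\,\tau_{n,k}$$
for a small fixed $u$. Since $\mathbb E\,e^{\mathrm iU^{(k)}(f)}$ is real, the proof is complete. ∎

## 7 Proofs at and beyond the critical depth

Let $z_n=k/t\le1$. Lemma 5.2(a) with $z=z_n$, (5.2) and Stirling's formula give
$$s_{k-j}(p,n)\le C\,\frac{t^k}{k!}\,z_n^j\sqrt{j+1}\;p^{-z_n}. \tag{7.1}$$
Up to a common constant factor, the functions $g_j^k$ and $g_j$ satisfy the assumption of Lemma 5.5.

**Proof of Theorem 2.3.** (a) By passing to subsequences, we may assume that $z_n\to z\le1/2$. If $z<1/2$, the claim follows from Theorem 2.1 and (2.3).

Let $z=1/2$, and put $\chi^2=\mathbb P(N_t>2k)$ and $\chi_0^2=\mathbb P(N_t=2k)$. For each fixed integer $i$, we have $\mathbb P(N_t=2k+i)\sim\chi_0^2$. Hence $\chi_0=o(\chi)$. Fix $\theta\in(1,2\rho)$. For large $n$ we have $2z_n\le\theta$, so $\mathbb P(N_t=2k-i)\le\theta^i\chi_0^2$ for all $i\ge0$. Lemma 5.2(b) therefore yields
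$$\frac{v_{k-j}}{c_k\chi^2}\to4^{-j},\qquad\frac{v_{k-j}}{c_k\chi^2}\le C(j+1)^{3/2}(\theta/2)^{2j}. \tag{7.2}$$

Fix $u\in\mathbb R$, and apply Proposition 6.1 to $f=u\varphi_k/(\rho^k\sqrt{c_k}\,\chi)$. Then $b_j\le C|u|\rho^{-j}/(\sqrt{c_k}\,\chi)$. By (7.2), $B$ is bounded and $v\to u^2\sigma^2$. By (7.1), (5.2) and Lemma 5.5 at the point $1/2$,
$$I_1+I_2\le C|u|\,\frac{\chi_0}\chi\sum_{j\ge0}\sqrt{j+1}\,\Big(\frac{z_nK}\rho\Big)^j\sum_{q\ge1}q^{-z_n-\alpha}\longrightarrow0 .$$
The $j$-th term of $I_3$ is at most $b_j^2v_{k-j}$, which has a summable bound by (7.2). For each $p_0$, this term is also at most
$$p_0I_1^2+B^2\sup_{q\ge p_0}\varepsilon_{j-1}(q).$$
By (5.4), it tends to $0$. Dominated convergence gives $I_3\to0$, and (a) follows.

(b) Along subsequences with $\limsup z_n\le1/2$, we use (a) and the central limit theorem for $N_t$. It remains to treat subsequences with $k\ge z_1t$ for some $z_1>1/2$. In that case $x=+\infty$. For $w\in(1/2,\rho\wedge1)$, Lemma 5.4 gives
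$$\frac{\|U_n^{(k)}(\varphi_k)\|_2}{\rho^k\sqrt{c_k}}\le Ck^{1/4}n^{w-1/2}(2w)^{-k}\le Ck^{1/4}\exp\Big(k\Big[\frac{w-1/2}{z_1}-\log2w\Big]\Big).$$
This tends to $0$ if $w$ is close enough to $1/2$, which proves (b).

If (2.2) fails, then (b) applies along a subsequence with $x>-\infty$, and the limit variance is smaller than $\sigma^2$. By (2.3), a small fixed multiple of $\varphi_k/(\rho^k\sqrt{c_k})$ shows that $\mathcal E_{n,k}(1)\not\to0$. The converse is Theorem 2.1(a). ∎

**Proof of Theorem 2.4.** *Convergence.* Put $w_p(z)=\Gamma(p)/\Gamma(p+z)$. This sequence is decreasing and equivalent to $p^{-z}$. Let $\tilde s_{j,p}=k!\,t^{-k}s_{k-j}(p,n)$, extended by $0$ for $j>k$ or $p>n$. By Proposition 5.1, the normalized error equals
$$\sum_{j\ge0}\rho^{-j}\sum_{p\ge1}\tilde s_{j,p}\,\xi_p^{(j)}(g_j^k).$$
By Lemma 5.2(c), $\tilde s_{j,p}\to z^jw_p(z)$. So each term converges in $\mathbb L_\infty$ to the corresponding term of $W(z)$. Take $\alpha,K$ from Lemma 5.5 at $z$. That lemma, (4.2) and (7.1) give, for large $n$,
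$$\rho^{-j}\Big\|\sum_{p\ge p_0}\tilde s_{j,p}\,\xi_p^{(j)}(g_j^k)\Big\|_m\le C(m,z)\sqrt{j+1}\,\Big(\frac{z_nK}\rho\Big)^j\big(p_0^{1/2-z_n}+p_0^{1-\alpha-z_n}\big).$$
The same bound, with $z$ in place of $z_n$, holds for the partial sums of the tails of $W(z)$. Since $zK<\rho$, $z>1/2$ and $z+\alpha>1$, the series defining $W(z)$ converges in $\mathbb L_m$, and all tails in $j$ and $p$ are uniformly small. This proves the convergence.

*Moments.* In the inner sum of $W(z)$, the terms with $p\le m$ contribute at most $C(z)m^{1-z}$. By (4.2) and Lemma 5.5, the remaining terms have $\mathbb L_m$ norm at most
$$C\sqrt m\Big(\sum_{p>m}p^{-2z}\Big)^{1/2}+C(z)K^jm^\alpha\sum_{q\ge m}q^{-z-\alpha}\le C(z)K^jm^{1-z}.$$
Summing over $j$ gives $\|W(z)\|_m\le C(z)m^{1-z}=o(\sqrt m)$. Thus $W(z)$ is non-Gaussian whenever it is nonconstant.

*Nondegeneracy.* Now take $\alpha>1/2$ and $K<2\rho$ from Lemma 5.5 at the point $1/2$. Let $z\in J_\rho$ satisfy $zK<\rho$. Write $W(z)=W_0+W_1+W_2$, where $W_0$ collects the terms with $p\le p_0$, and
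$$W_1=\sum_{j\ge0}(z/\rho)^j\sum_{p>p_0}w_p(z)\,\Delta_p^{(j)}(g_j).$$
By (4.1) and Lemma 5.5,
$$\|W_2\|_2\le C(z)\big(p_0^{-z}+p_0^{1-\alpha-z}\big)=o(p_0^{1/2-z}).$$
The martingale differences are orthogonal. Level $0$ is a uniformly ergodic chain, so $\mathbb E\,\Delta_p^{(0)}(g_0)^2\to\sigma_0^2(g_0)>0$. Hence $\|W_1\|_2\ge c\,p_0^{1/2-z}$ for large $p_0$. Since $W_0$ is $\mathscr F_{p_0}$-measurable and $\mathbb E(W_1\mid\mathscr F_{p_0})=0$, we get, for large $p_0$,
$$\operatorname{Cov}(W(z),W_1)\ge\|W_1\|_2\big(\|W_1\|_2-\|W_2\|_2\big)>0.$$
So $W(z)$ is nonconstant for $z$ close to $1/2$.

Finally, for complex $z$ near a point of $J_\rho$, we have
$$|w_p(z)|\le Cp^{-\operatorname{Re}z},\qquad |w_p(z)-w_{p+1}(z)|\le Cp^{-1-\operatorname{Re}z}.$$
For the terms $\zeta_p^{(j)}$, sum by parts and use $\|Z_p^{(j)}(g_j)\|_2\le C\sqrt p$. For the terms $\Xi_p^{(j)}$, use Lemma 5.5. This shows that the series $W(z)$ converges in $\mathbb L_2$, locally uniformly in a complex neighborhood of $J_\rho$. Therefore $z\mapsto\mathbb E\,W(z)^2-(\mathbb E\,W(z))^2$ is analytic on $J_\rho$. It is positive near $1/2$, so its zeros are isolated. ∎

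## Appendix

### Proof of Lemma 5.2

Let $u_p=\sum_{q=p}^{n-1}1/q$. Then $\log(n/p)\le u_p\le1+\log(n/p)$, and $u_p\le\log(n/(p-1))$ for $p\ge2$. In the expansion of $u_p^l$, the tuples with distinct indices sum to $l!\,s_l(p,n)$. A union bound over pairs of equal indices, with $\sum_{q\ge p}q^{-2}\le2/p$, gives
$$0\le u_p^l-l!\,s_l(p,n)\le l^2u_p^{l-2}/p\qquad(l\ge2). \tag{A.1}$$
For $l\le1$, the difference is zero.

(a) Use $s_l(p,n)\le u_p^l/l!$. For the second bound, also use $x^l/l!\le e^x(l+1)^{-1/2}$ at $x=zu_p$.

(b) For $l\le t$, we have $(t+2)^l\le e^2t^l$. The bounds on $s_l(1,n)$ then follow from $t\le u_1\le t+1$ and (A.1).

The bound on $v_l$ is clear for $l=0$. For $l\ge1$, put
$$\mathcal I=\int_1^n\Big(\log\frac nx\Big)^{2l}dx=n\,(2l)!\,\mathbb P(N_t>2l).$$
Comparing sums with integrals gives $\mathcal I\le\sum_pu_p^{2l}\le\mathcal I+2u_1^{2l}$. For $l\ge2$, (A.1) and $u_p-u_{p+1}=1/p\le1$ give
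$$0\le\sum_p\big(u_p^{2l}-l!^2s_l(p,n)^2\big)\le2l^2\sum_{p<n}\frac{u_p^{2l-2}}p\le2l^2\int_0^{u_1}(s+1)^{2l-2}ds\le2(t+2)^{2l}.$$
So $|n\,l!^2v_l-\mathcal I|\le Ct^{2l}$. By (5.2), this is the claim.

(c) By Gauss's product formula, $F_n(y)=n^{-y}\prod_{q=p}^{n-1}(1+y/q)$ converges to $\Gamma(p)/\Gamma(p+y)$, locally uniformly on $\mathbb C$. Cauchy's formula on the circle $|y|=l/t$ reads
$$\frac{l!}{t^l}\,s_l(p,n)=\int_{-\pi}^\pi F_n\Big(\frac lt\,e^{\mathrm i\theta}\Big)\mathcal K_l(\theta)\,d\theta,\qquad\mathcal K_l(\theta)=\frac{l!}{2\pi l^l}\exp(le^{\mathrm i\theta}-\mathrm il\theta).$$
We have $\int\mathcal K_l=1$ and $|\mathcal K_l(\theta)|\le C\sqrt l\,e^{-l(1-\cos\theta)}$. Thus $(\mathcal K_l)$ is an approximate identity, and the claim follows. ∎

### Proof of Lemma 6.2

Put $\Omega=n^{2z}(2z)^{-2k}k^{-1/2}$. In the variable $j$, the sequence $(2z\kappa)^{2j}$ decreases and the sequence $(k-j+1)^{-1/2}$ increases. Chebyshev's sum inequality therefore gives
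$$\sum_{j=0}^k\frac{\kappa^{2j}\omega_{k-j}^2}{c_{k-j}}\le Cn^{2z}(2z)^{-2k}\sum_{j=0}^k\frac{(2z\kappa)^{2j}}{\sqrt{k-j+1}}\le\frac{C\,\Omega}{1-2z\kappa}. \tag{A.2}$$
On the other hand,
$$n\tau_{n,k}^2=\sum_{i\le2k}\frac{t^i}{i!}=n^{2z}(2z)^{-2k}\sum_{r=0}^{2k}(2z)^r\,\mathbb P(N_{2zt}=2k-r).$$
Since $2zt=2k-\sqrt k\ge1$, Stirling's formula shows that these probabilities are at least $c/\sqrt k$ for $0\le r\le\sqrt k$. Since $2z\le1-1/(2\sqrt k)$, we have
$$\sum_{0\le r\le\sqrt k}(2z)^r\ge\frac{1-e^{-1/2}}{1-2z}.$$
Hence $\Omega\le C(1-2z)\,n\tau_{n,k}^2$. The lemma follows from (A.2) and the Cauchy-Schwarz inequality. ∎
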